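\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\bx}{box}
\DeclareMathOperator{\supp}{supp}

\title{How Many Bits Does Product Quantization Need for\\ Top-$k$ Retrieval with Unquantized Queries?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the code length that product quantization needs so that every $k$-subset of $N$ documents is the top-$k$ result of some query. Okajima and Yoshida showed that $\Omega(k\log(N/k))$ bits per vector are necessary when queries and documents are both quantized, and asked for bounds specific to product quantization. We treat its usual asymmetric form, in which queries stay real-valued, and allow blocks of dimension $2k$. The factor $k$ then disappears. Fix $k\ge2$ and let the codebook size $q$ tend to infinity with $q=N^{o(1)}$. If $k$ is a power of two, the optimal code length is $(2-1/k+o(1))\log_2N$ bits per document. For every other $k$ we determine the constant as $2-1/k-O(k^{-3/2})$. The lower bounds hold for all learned codebooks of any dimension. If a fixed fraction of the $k$-subsets may fail, the constant drops to $1$. We also give bounds for every fixed $q\ge2k$, in which the useful information per block is governed by $\log_2(q/k)$.
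\end{abstract}

\section{Introduction}

A dense retriever stores one vector per document and returns the $k$ documents whose vectors have the largest inner product with the query. A basic test of its capacity is whether each of the $\binom Nk$ possible answers is returned for some query. With real coordinates, dimension $2k$ passes this test for every corpus size $N$ \cite{afr,wang}.

Okajima and Yoshida \cite{oy} showed that quantization restores the dependence on $N$. If queries and documents come from a common finite alphabet, each vector needs $\Omega(k\log(N/k))$ bits. They refined this for uniform scalar quantization. Among the problems they left open are bounds for product quantization with learned codebooks, matching constructions, and a version in which some queries may fail.

Product quantization \cite{pq} splits a document vector into $m$ blocks and replaces each block by one of $q$ centroids, so that a document costs $m\log_2q$ bits. It is normally used \emph{asymmetrically}, with the query left unquantized. The bound of \cite{oy} arises because different answers need different queries, so it does not constrain such a system. The immediate constraint on the documents is that their codes be distinct, which takes $\log_2N$ bits. This leaves a factor of about $k$ in the size of the index undecided.

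\paragraph{Contributions}
We show that, for large codebooks and unrestricted block dimension, the answer is slightly below $2\log_2N$. All our results assume real-valued queries.
\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item We construct indexes, with blocks of dimension $2k$, that realize every $k$-subset whenever $m\log_2(q/k)\ge(2-1/k)\log_2(20N/k)$. The query for each subset is given by an explicit rule (Theorem~\ref{thm:ach}).
\item For fixed $k$ and $q\to\infty$ with $q=N^{o(1)}$, we prove that no choice of codebooks improves the constant $2-1/k$ when $k$ is a power of two. For any other $k$, none improves it by more than $O(k^{-3/2})$. We also show that the ratio $q/k$ is the right parameter when $k$ is large (Theorem~\ref{thm:imp} and Corollary~\ref{cor}).
\item In the same limit, we show that the constant is $1$ if a fixed fraction of the subsets may fail (Theorem~\ref{thm:apx}). Perfect retrieval therefore nearly doubles the code length for large $k$.
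\end{enumerate}

\section{Related Work}

\paragraph{Capacity of dense retrieval.}
Weller et al.\ \cite{weller} and Wang et al.\ \cite{wang} study the dimension needed to realize all $k$-subsets. Bangachev et al.\ \cite{bbkp} show that dimension $\Theta(k\log(N/k))$ is necessary and sufficient for the optimal order of margin, and observe that a large margin permits coarse rounding. Storing such a vector coordinate by coordinate takes $\Omega(k\log(N/k))$ bits. We know of no earlier determination of the code length that product quantization needs for this task.

\paragraph{Codes with distinct sums.}
Perfect retrieval forces different $k$-sets of codes to have different symbol histograms. D'yachkov et al.\ \cite{dpsv} study codes with that property for multiple-access channels. Over large alphabets they obtain rate $k/(2k-1)$ by random coding. Excluding short cycles gives their upper bound of $(k+1)/(2k)$ for odd $k$, with a similar bound for even $k$. Their decoder is arbitrary, whereas retrieval must use a linear score. Theorem~\ref{thm:ach} shows that the same rate is available with a linear score.

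The analogous problem modulo two concerns sparse parity-check matrices. Lefmann, Pudl\'ak and Savick\'y \cite{lps} matched the random-coding exponent, for suitable column weights, when the forbidden dependency size is a power of two. Theorem~\ref{thm:imp}(i) is a signed counterpart of their bound, proved by repeated pairing as in Wagner's algorithm \cite{wagner}. Naor and Verstra\"ete \cite{nv} treat general sizes and fields. For general $k$, these upper bounds all lose a constant factor in the excess of the rate over $1/2$. Theorem~\ref{thm:imp}(ii) removes that loss for our problem as $k\to\infty$, and is the main new step in the converse. Theorem~\ref{thm:imp}(iii) adapts the Kikuchi graphs used for the hypergraph Moore bound \cite{wem,gkm,hkm}.

\paragraph{Group testing and sparse recovery.}
The codes in our construction are $q$-ary list-disjunct codes, a standard object in group testing \cite{inr,dpsv}. Our query rule alternately corrects false positives and false negatives, as does a cascade of Bloom filters \cite{bloomier}. Khajehnejad et al.\ \cite{kdxh} use a related peeling argument to recover nonnegative sparse vectors from sparse measurements.

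\section{Problem Setup}\label{sec:setup}

Throughout, $k,m,q\ge2$ and $N\ge2k$. Logarithms are in base two.

\begin{definition}[Product-quantized index]
An \emph{index} with $m$ blocks of dimension $h$ consists of codebooks $g_1,\dots,g_m:[q]\to\R^h$ and codes $x_1,\dots,x_N\in[q]^m$. Document $i$ is represented by $u_i=(g_1(x_{i1}),\dots,g_m(x_{im}))$. A $k$-set $S\subseteq[N]$ is \emph{retrievable} if some $v\in\R^{mh}$ satisfies
\[
 \min_{i\in S}u_i\cdot v>\max_{i\notin S}u_i\cdot v .
\]
The index is \emph{perfect} if every $k$-set is retrievable.
\end{definition}

Each query defines lookup tables $T_1,\dots,T_m:[q]\to\R$, and the score of document $i$ is
\begin{equation}\label{eq:table}
 T_1(x_{i1})+\dots+T_m(x_{im}).
\end{equation}
Our impossibility results use only the form \eqref{eq:table}. They therefore also cover learned rotations, ranking by Euclidean distance to $u_i$, and additive or residual quantization under the inner product.

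Let $m^*=m^*(N,k,q)$ be the least number of blocks in a perfect index, over all $h$. Write
\[
 \theta(k)=\frac{k}{2k-1},\qquad \lambda=\log\frac qk .
\]
All proofs are given in Appendix~\ref{app}.

\section{Short Codes for Perfect Retrieval}

To retrieve $S$, a query can first penalize every symbol that $S$ does not use. This rejects all but a few unwanted documents. A smaller penalty on the symbols of those documents rejects them as well, but may also reject some members of $S$, which a still smaller correction restores. If each list of errors is shorter than the previous one, the process ends with exactly $S$.

\begin{theorem}[Achievability]\label{thm:ach}
A perfect index with blocks of dimension $h=2k$ exists whenever
\[
 N\le\frac{k}{20}\Bigl(\frac qk\Bigr)^{m\theta(k)} .
\]
\end{theorem}

For example, $q=k^2$ centroids per block give perfect retrieval with at most $4\log N+O(\log k)$ bits per document.

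\section{Limits for Arbitrary Codebooks}

For $z\in\Z^N$, define the \emph{histogram} $\sigma(z)\in\Z^{m\times q}$ by
\[
 \sigma(z)_{b,c}=\sum_{i:\,x_{ib}=c}z_i .
\]
The histogram of a set is that of its indicator vector. The $z$-weighted sum of the scores \eqref{eq:table} depends on $z$ only through $\sigma(z)$.

\begin{proposition}[Histogram condition]\label{prop}
In any index, distinct retrievable sets have distinct histograms. In a perfect index, $\sigma(z)\ne0$ for every nonzero $z\in\Z^N$ with $\|z\|_1\le2k$. In particular, $\sigma$ is then injective on $\{z\in\Z^N:\|z\|_1\le k\}$.
\end{proposition}

It thus suffices to find a short vanishing combination among any sufficiently many codes. For general $k$ our bound uses
\[
 \kappa=\max\Bigl\{\ell\,2^t-\frac{\ell-1}2\;:\;\ell\ge1\text{ odd},\ t\in\Z_{\ge0},\ \ell\,2^t\le k\Bigr\}.
\]
We have $\kappa=k$ if $k$ is a power of two, and $k-2\sqrt k<\kappa\le k$ always. For the lower estimate, round $k$ down to a multiple of the power of two in $(\sqrt k/2,\sqrt k]$. This loses less than $\sqrt k$ and leaves an odd part below $2\sqrt k$.

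\begin{theorem}[Impossibility]\label{thm:imp}
Every perfect index, of any block dimension, satisfies the following.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=2pt]
\item \emph{(Powers of two)} If $k$ is a power of two, then $N\le(2k-1)\,q^{k\lceil m/(2k-1)\rceil}$.
\item \emph{(General $k$)} $N\le C_k\,(13q)^{(m+4k)\theta(\kappa)}$, where $C_k$ depends only on $k$.
\item \emph{(Large $k$)} If $1\le\lambda\le k$, then $\log(N/k)\le\lceil m/2\rceil\,(\lambda+\log\lambda+25)$.
\end{enumerate}
\end{theorem}

If $k$ is a power of two and $2k-1$ divides $m$, the largest perfect index therefore has $\Theta(q^{m\theta(k)})$ documents as $q\to\infty$, with constants depending on $k$ and $m$. In terms of code length, the two theorems give the following.

\begin{corollary}[Optimal code length]\label{cor}
Fix $k\ge2$ and let $N\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em,itemsep=2pt]
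\item If $q\to\infty$ and $q=N^{o(1)}$, then
\[
 2-\frac1\kappa-o(1)\le\frac{m^*\log q}{\log N}\le2-\frac1k+o(1).
\]
The two constants agree when $k$ is a power of two, and differ by $O(k^{-3/2})$ in general.
\item If $q\ge2k$ is fixed, then
\[
 \theta(k)\lambda-o(1)\le\frac{\log N}{m^*}\le\theta(\kappa)\lambda+\log\lambda+13+o(1).
\]
\end{enumerate}
\end{corollary}

Some restriction on $q$ is needed in (a), since a codebook with $N$ centroids can store the whole corpus.

\section{Approximate Retrieval}

The vanishing combinations behind Theorem~\ref{thm:imp} need only obstruct a small fraction of the $k$-sets. Tolerating such failures changes the exponent from $m\theta(k)$ to $m$.

\begin{theorem}[Most subsets]\label{thm:apx}
Let $0<\varepsilon<1$. If $N\le\frac{\varepsilon k}{30}(q/k)^m$, there is an index with $h=2k$ in which at least a $1-\varepsilon$ fraction of the $k$-sets are retrievable. Conversely, if $q\ge k$, every index that attains this fraction satisfies
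\[
 N\le k\,(1-\varepsilon)^{-1/k}\Bigl(\frac{2eq}k\Bigr)^m .
\]
\end{theorem}

For fixed $\varepsilon$, in the limit of Corollary~\ref{cor}(a), the optimal code length is $(1+o(1))\log N$.

\section{Relation to Prior Work}

\paragraph{Reconciliation with the counting bound.}
Our construction does not contradict \cite{oy}. The queries must still distinguish $\binom Nk$ answers, so their lookup tables carry at least $\log\binom Nk$ bits. Requiring a common alphabet imposes this cost on every stored document as well. The counting bound thus applies to symmetric product quantization, and Theorem~\ref{thm:ach} shows that it cannot be extended to the asymmetric form.

Real-valued queries alone do not give this saving. If documents lie on a uniform grid with $B$ bits in each of $d$ coordinates, a sum of $k$ of them takes at most $(k2^B)^d$ values. Retrievable sets have distinct sums, so a perfect embedding needs $d(B+\log k)\ge\log\binom Nk$ whatever the queries are.

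\paragraph{Practical implications.}
Doubling $k$ roughly doubles the counting bound. In Theorem~\ref{thm:ach}, when $k$ is large, it costs about one more bit per block, together with doubled block dimension. Corollary~\ref{cor}(b) shows that a total loss of about $\log k$ bits per block is unavoidable for large $k$, up to $O(1+\log\lambda)$. At a fixed code length, the bounds therefore favor fewer blocks with larger codebooks.

\section{Numerical Illustration}

Table~\ref{tab} evaluates the bounds for $N=10^9$ and $q=256$, so that each block takes one byte. At $k=32$, a symmetric scheme needs at least $105$ bytes per document, while $20$ bytes suffice with real-valued queries. These figures are existence guarantees and do not predict the behavior of a trained encoder.

\begin{table}[ht]
\centering
\begin{tabular}{rcccc}
\toprule
 & Quantized queries & \multicolumn{2}{c}{Real queries, perfect} & Real queries, $\varepsilon=0.01$\\
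$k$ & bytes necessary & bytes sufficient & dimension $2km$ & bytes sufficient\\
\midrule
4 & 15 & 10 & 80 & 7\\
16 & 55 & 15 & 480 & 10\\
32 & 105 & 20 & 1280 & 13\\
128 & 389 & 55 & 14080 & 35\\
\bottomrule
\end{tabular}
\caption{Bytes per document according to $q^m\ge\binom Nk$, Theorem~\ref{thm:ach} and Theorem~\ref{thm:apx}.}
\label{tab}
\end{table}

\section{Limitations and Future Work}

The exact constant remains open when $k$ is not a power of two. The first case is $k=3$, where it lies between $3/2$ and $5/3$. We also do not know whether the term $\log\lambda$ in Corollary~\ref{cor}(b) is needed.

Our constructions need $q>k$ and use blocks of dimension $2k$, which is often larger than in deployed systems. Blocks of dimension $h<2k$ can simulate them by repeating each symbol $\lceil2k/h\rceil$ times, at the same factor in code length. We do not determine the optimal dependence on $h$.

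The codes are obtained by random selection, and we make no claim about their normalized margin or their learnability.

\section{Conclusion}

With real-valued queries, blocks of dimension $2k$ and large codebooks of size $N^{o(1)}$, product quantization realizes every top-$k$ set with $(2-1/k+o(1))\log N$ bits per document for fixed $k$. This constant is optimal for powers of two and within $O(k^{-3/2})$ of optimal for all $k$. It falls to $1$ when a fixed fraction of the sets may fail. In this regime, the factor $k$ in the counting bound needs to be paid only by the query.

\appendix
\section{Proofs}\label{app}

\subsection*{Auxiliary Lemmas}

For $A\subseteq[N]$, let $A[b]=\{x_{ib}:i\in A\}$ be the set of symbols that $A$ uses in block $b$, and put
\[
 \bx(A)=\{i\in[N]:x_{ib}\in A[b]\text{ for every }b\}.
\]
Then $A\subseteq\bx(A)$ and $\bx(\emptyset)=\emptyset$. A \emph{cover of size $a\ge1$} is an ordered pair $(A,A')$ of disjoint $a$-sets with $A'\subseteq\bx(A)$. For independent uniform codes, a given pair is a cover with probability at most $(a/q)^{ma}$.

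\begin{lemma}[Query rule]\label{lem:query}
Let every codebook be $g(c)=(c,c^2,\dots,c^{2k})$, and let $S$ be a $k$-set. If no cover has one of its two sets inside $S$ and the other outside $S$, then $S$ is retrievable.
\end{lemma}

\begin{proof}
Put $A_{-1}=[N]\setminus S$, $A_0=S$, and $A_{r+1}=A_{r-1}\cap\bx(A_r)$ for $r\ge0$. The sets with even index lie inside $S$, and those with odd index lie outside. If $|A_{r+1}|\ge|A_r|\ge1$ for some $r\ge0$, then $A_r$ and a subset of $A_{r+1}$ form a forbidden cover. The sizes therefore decrease strictly until they reach zero, and $A_k=\emptyset$.

Let $r(i)\in\{0,\dots,k\}$ be the least $r\ge0$ with $i\notin\bx(A_r)$. Suppose that $i\in S$ and $r(i)$ is even. The recursion places $i$ successively in $A_0,A_2,\dots,A_{r(i)}$, which contradicts $A_{r(i)}\subseteq\bx(A_{r(i)})$. So $r(i)$ is odd for $i\in S$. Starting from $A_{-1}$, the same argument shows that $r(i)$ is even for $i\notin S$.

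Define the tables
\[
 T_b(c)=\sum_{r=0}^k(-1)^{r+1}(m+1)^{k-r}\,\mathbf 1\bigl[c\notin A_r[b]\bigr].
\]
In the score of document $i$, the terms with $r<r(i)$ vanish. The term $r=r(i)$ has magnitude at least $(m+1)^{k-r(i)}$. The later terms have total magnitude at most $m\sum_{r>r(i)}(m+1)^{k-r}=(m+1)^{k-r(i)}-1$. Hence the score is positive on $S$ and negative elsewhere.

It remains to obtain a query vector. Let $p_b$ be a polynomial of degree less than $k$ that agrees with $T_b$ on $S[b]$. For large $\Gamma$, the polynomial
\[
 \tilde T_b(c)=p_b(c)-\Gamma\prod_{c'\in S[b]}(c-c')^2
\]
is at most $T_b$ on $[q]$, with equality on $S[b]$. Replacing $T_b$ by $\tilde T_b$ preserves the scores on $S$ and raises no other score. Since $\tilde T_b$ has degree at most $2k$, it equals $g(c)\cdot v_b$ plus a constant for some $v_b\in\R^{2k}$. The constants shift all scores equally, so $v=(v_1,\dots,v_m)$ retrieves $S$.
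\end{proof}

The next lemma is the standard edge-isoperimetric inequality.

\begin{lemma}\label{lem:iso}
A set of $n\ge1$ points of $\Z^N$ contains at most $\frac12n\log n$ pairs at distance one.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. Otherwise, split the set by a threshold on one coordinate into parts of sizes $a$ and $n-a$, with $1\le a\le n/2$. At most $a$ unit pairs cross the split. By induction, the total is at most $\frac12n\log n-\frac12nH(a/n)+a$, where $H$ is the binary entropy. The claim follows from $H(p)\ge2p$ on $[0,1/2]$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ach}}

Draw $2N$ independent uniform codes. Put $n=2N/k$ and $y=(q/k)^m$. The hypothesis says that $y\ge(10n)^{2-1/k}$, so $n^2/y\le(10n)^{1/k}/100$. For $a\le k$, the expected number of covers of size $a$ is at most
\[
 \binom{2N}a^2\Bigl(\frac aq\Bigr)^{ma}
 \le\Bigl[\frac{e^2n^2}{y}\Bigl(\frac ak\Bigr)^{m-2}\Bigr]^a
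 \le\Bigl(\frac{e^2}{100}\Bigr)^a(10n)^{a/k}
 \le\Bigl(\frac{e^2}{100}\Bigr)^a10n .
\]
The sum over $a$ is less than $n\le N$. Fix an outcome with at most $N$ covers of size at most $k$, delete one document from each, and keep $N$ of the remaining documents. Lemma~\ref{lem:query} now applies to every $k$-set. \qed

\subsection*{Proof of Proposition~\ref{prop}}

If $s_i$ denotes the score \eqref{eq:table}, then
\begin{equation}\label{eq:dual}
 \sum_iz_is_i=\sum_{b,c}T_b(c)\,\sigma(z)_{b,c}.
\end{equation}
Under its own query, a retrievable set has a strictly larger total score than every other $k$-set. No other $k$-set can therefore share its histogram.

Now let the index be perfect, and suppose that $\sigma(z)=0$ with $z\ne0$ and $\|z\|_1\le2k$. Summing $\sigma(z)$ over one block gives $\sum_iz_i=0$. The positive and negative parts of $z$ thus have equal mass, which is at most $k$. As $N\ge2k$, some $k$-set contains the positive support and avoids the negative support. Its query makes the left side of \eqref{eq:dual} positive while the right side is zero, a contradiction. \qed

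\subsection*{Proof of Theorem~\ref{thm:imp}}

We use only the condition that $\sigma(z)\ne0$ for $0<\|z\|_1\le2k$. It implies that the codes are distinct. It is also preserved by \emph{padding}, that is, by appending blocks in which all documents have the same symbol. We write $e_i$ for the $i$-th unit vector of $\Z^N$.

\paragraph{Part (i).}
Let $K=2^t\le k$. Pad so that $m=(2K-1)w$ for an integer $w$. Split the blocks into parts $P_0,\dots,P_t$ with $|P_r|=Kw/2^r$, and put $Q=q^{Kw}$.

A \emph{bundle of level $0$} is a single document with a plus sign. A bundle of level $r$ will be a signed list of $2^r$ documents. For $r\le t$, its \emph{signature} is the list of their codes restricted to $P_r$, which takes at most $Q$ values. Two disjoint bundles of level $r$ with equal signatures are \emph{merged} into a bundle of level $r+1$ by concatenating them and reversing the signs of the second. All bundles of a given level have the same sign pattern. By induction, the signed sum of a bundle of level $r$ has zero histogram on $P_0\cup\dots\cup P_{r-1}$.

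Start with all $n_0=N$ documents. Given $n_r$ disjoint bundles of level $r$, merge them in pairs, leaving at most one unpaired bundle per signature. This gives $n_{r+1}$ disjoint bundles with $n_r\le Q+2n_{r+1}$. A bundle of level $t+1$ would consist of $2K$ distinct documents whose signed histogram is zero, so $n_{t+1}=0$. Hence
\begin{equation}\label{eq:dyadic}
 N\le(2K-1)\,Q .
\end{equation}
Taking $K=k$ and the least possible $w$ proves (i).

\paragraph{Part (ii).}
Let $\ell$ and $K=2^t$ attain the maximum defining $\kappa$, so that $\ell K\le k$ and $2\kappa-1=\ell(2K-1)$. If $\ell=1$, the claim follows from \eqref{eq:dyadic}, so assume $\ell\ge3$. We will run the pairing argument on alternating sums of $\ell$ documents, which are more numerous than the documents themselves. These sums overlap, so we must prevent the resulting combinations from cancelling to zero.

Pad with fewer than $4k$ blocks so that $m=(2K-1)w$ with $w$ even. For this padded $m$ it suffices to prove $N\le C_k(13q)^{m\theta(\kappa)}$. Define $P_r$ and $Q$ as in part (i). Split the blocks into sets $L$ and $R$, each containing half of every $P_r$, and put $n=q^{m/2}$.

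\emph{Step 1: removing combinations with a small histogram.}
The number of vectors in $\Z^{m\times q}$ of $\ell_1$-norm at most $m/2$ is at most
\[
 \binom{2mq+m/2}{m/2}\le\bigl(e(4q+1)\bigr)^{m/2}\le(13q)^{m/2}.
\]
By injectivity, this also bounds the number of nonzero $z$ with $\|z\|_1\le k$ and $\|\sigma(z)\|_1\le m/2$. Delete one document from the support of each such $z$. We may assume $N>2(13q)^{m/2}$, since otherwise we are done. Then $N'\ge N/2\ge8n$ documents remain, and integer vectors supported on them satisfy
\begin{equation}\label{eq:heavy}
 0<\|z\|_1\le k\quad\Longrightarrow\quad\|\sigma(z)\|_1>m/2 .
\end{equation}

\emph{Step 2: paths behave like codes.}
Form a bipartite graph with left side $[q]^L$ and right side $[q]^R$, in which each remaining document is the edge joining the two halves of its code. The alternating sum around a cycle has zero histogram, so there is no cycle of length at most $2k$.

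Repeatedly remove vertices of degree less than $\delta=N'/(4n)\ge2$. This removes at most $2n\delta=N'/2$ edges. In the remaining graph, the number of non-backtracking walks with $\ell$ edges that start on the left is at least
\[
 (N'/2)(\delta-1)^{\ell-1}\ge n(\delta/2)^\ell .
\]
Since there are no cycles of length at most $2\ell$, each of these walks is a path, and it is determined by its first and last documents.

For such a path $p=(i_1,\dots,i_\ell)$, put $z_p=e_{i_1}-e_{i_2}+\dots+e_{i_\ell}$. The contributions of the interior vertices cancel. Thus $\sigma(z_p)$ is the histogram of a single word $y_p\in[q]^m$, which agrees with $x_{i_1}$ on $L$ and with $x_{i_\ell}$ on $R$.

Color the documents with three colors. Keep a path if its first document has color $1$, its last has color $2$, and all the others have color $3$. A random coloring keeps each path with probability $3^{-\ell}$. So some coloring keeps
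\begin{equation}\label{eq:paths}
 n_0\ge n\Bigl(\frac{\delta}{6}\Bigr)^\ell\ge n\Bigl(\frac N{48n}\Bigr)^\ell
\end{equation}
paths. Their vectors $z_p$ are distinct, because the colors identify the first and last documents.

\emph{Step 3: pairing the paths.}
Form bundles as in part (i), with kept paths in place of documents and the words $y_p$ in place of codes. The \emph{sum} of a bundle is the signed sum of its vectors $z_p$. For $r=0,\dots,t$ we construct a family of $n_r$ bundles of level $r$ in which no path occurs twice and the sums are pairwise distinct. The kept paths form such a family for $r=0$.

Given the family at level $r<t$, merging gives at least $(n_r-Q)/2$ bundles of level $r+1$. Let $z$ be the sum of one of them. It is a difference of two distinct sums, so $z\ne0$. Also $\|z\|_1\le\ell\,2^{r+1}\le k$. We claim that at most $k^2$ of the merged bundles have sum $z$.

Let $z'$ and $z''$ be the restrictions of $z$ to the documents of colors $1$ and $2$. In any bundle with sum $z$, these are the signed sums of the first and of the last documents of its paths. Hence $\sigma(z)$ equals $\sigma(z')$ on $L$ and $\sigma(z'')$ on $R$. Moreover, $\sigma(z)$ vanishes on $P_0\cup\dots\cup P_r$. The other blocks number $(2K/2^{r+1}-1)w\le m/2^{r+1}$, and half of them lie in $L$. By \eqref{eq:heavy},
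\[
 \frac m2<\|\sigma(z)\|_1\le\frac{m}{2\cdot2^{r+1}}\bigl(\|z'\|_1+\|z''\|_1\bigr),
 \qquad\text{so}\qquad \|z'\|_1+\|z''\|_1>2^{r+1}.
\]
Among the $2^{r+1}$ paths of the bundle, at least $\|z'\|_1$ have their first document in $\supp z$, and at least $\|z''\|_1$ have their last document there. Some path of the bundle therefore has both in $\supp z$. At most $k^2$ kept paths have this property, and each belongs to at most one merged bundle. This proves the claim.

Keeping one merged bundle for each value of the sum gives the next family, with
\[
 n_r\le Q+2k^2n_{r+1}.
\]
At level $t$, the sums are distinct vectors of $\ell_1$-norm at most $k$, so their histograms are distinct. These histograms vanish outside $P_t$ and are determined by the signatures. Hence $n_t\le Q$, and so $n_0\le(3k^2)^tQ$.

Finally, $Q/n=q^{m/(2(2K-1))}$, and \eqref{eq:paths} gives
\[
 N\le48\,(3k^2)^{t/\ell}\,n\,(Q/n)^{1/\ell}
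 =48\,(3k^2)^{t/\ell}\,q^{m\left(\frac12+\frac1{2\ell(2K-1)}\right)}
 =48\,(3k^2)^{t/\ell}\,q^{m\theta(\kappa)} .
\]
This proves (ii).

\paragraph{Part (iii).}
Pad with at most one block so that $m$ is even, and split the blocks into halves $L$ and $R$. Put $s=\lceil k/\lambda\rceil$. Then $s\le2k/\lambda$, $s\le k\le q$, and $q/s\le\lambda2^\lambda$. Let $\mu_a=\binom{q+a-1}a$ be the number of multisets of $a$ symbols.

Define a bipartite graph whose vertices are $m$-tuples of multisets of symbols. A left vertex has $s$ symbols in each block of $L$ and $s-1$ in each block of $R$. For a right vertex the two sizes are exchanged. For each document $i$ and each $m$-tuple $U$ of multisets of size $s-1$, join the vertex obtained by adding $x_i$ to $U$ on $L$ to the vertex obtained by adding $x_i$ to $U$ on $R$. The endpoints determine $U$ and $i$, so the graph is simple.

The graph has $V=2(\mu_s\mu_{s-1})^{m/2}$ vertices and $N\mu_{s-1}^m$ edges. Since $\mu_s/\mu_{s-1}\le2q/s$, it has a nonempty subgraph of minimum degree at least
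\[
 \Delta=\frac N2\Bigl(\frac s{2q}\Bigr)^{m/2}.
\]
We work in this subgraph. Give a walk the \emph{sum} $z\in\Z^N$ obtained by adding $e_i$ for each left-to-right step along document $i$ and subtracting $e_i$ for each right-to-left step. View vertices as vectors in $\Z^{m\times q}$. The displacement of the walk is then $-\sigma(z)$ on $L$ and $\sigma(z)$ on $R$. In particular, every closed walk of length at most $2k$ has sum zero.

Fix a root and let $D_r$ be the ball of radius $r$ around it. Map each vertex of $D_k$ to the sum of a shortest path from the root. The map is injective, since the sum determines the displacement. For $1\le r\le k$, an edge with an endpoint in $D_{r-1}$ forms a closed walk of length at most $2r$ together with the two shortest paths. Its endpoints are therefore mapped to points at distance one. There are at least $\Delta|D_{r-1}|/2$ such edges, all inside $D_r$, so Lemma~\ref{lem:iso} gives
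\[
 \Delta|D_{r-1}|\le|D_r|\log V .
\]
Multiplying over $r=1,\dots,k$ yields $\Delta\le V^{1/k}\log V$.

For $\lambda\ge1$ we have $\log(2eq/s)\le\log(2e)+\lambda+\log\lambda\le4\lambda$. Since $\mu_{s-1}\le\mu_s\le(2eq/s)^s$, it follows that $\log V\le1+4\lambda sm\le9km$. Hence
\[
 N\le18km\cdot2^{9m}\,(2\lambda2^\lambda)^{m/2}.
\]
Using $\log(18m)\le3m$ for $m\ge2$ gives $\log(N/k)\le\frac m2(\lambda+\log\lambda+25)$, which proves (iii). \qed

\subsection*{Proof of Corollary~\ref{cor}}

For large $N$, Theorem~\ref{thm:ach} gives $m^*\le\lceil\log(20N/k)/(\theta(k)\lambda)\rceil$. This proves the upper bound in (a) and the lower bound in (b). Theorem~\ref{thm:imp}(ii) gives
\[
 \log N\le\log C_k+(m^*+4k)\,\theta(\kappa)\log(13q).
\]
In (a) we have $\log(13q)=(1+o(1))\log q=o(\log N)$, and the lower bound follows. For the upper bound in (b), if $k<\lambda$, use the same inequality with $\theta(\kappa)\log(13q)\le\theta(\kappa)\lambda+\log\lambda+4$. If $k\ge\lambda$, use Theorem~\ref{thm:imp}(iii) and $\theta(\kappa)\ge1/2$. \qed

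\subsection*{Proof of Theorem~\ref{thm:apx}}

Draw $N$ independent uniform codes and use the codebooks of Lemma~\ref{lem:query}. By that lemma, a fixed $k$-set fails to be retrievable with probability at most
\[
 2\sum_{a=1}^k\binom ka\binom Na\Bigl(\frac aq\Bigr)^{ma}
 \le2\sum_{a=1}^k\Bigl[e^2\,\frac Nk\Bigl(\frac kq\Bigr)^m\Bigr]^a
 \le2\sum_{a\ge1}\Bigl(\frac\varepsilon4\Bigr)^a\le\varepsilon .
\]
Some outcome therefore fails on at most an $\varepsilon$ fraction of the $k$-sets.

Conversely, a $k$-set has one of at most $\binom{q+k-1}k^m$ histograms. For $q\ge k$, Proposition~\ref{prop} gives
\[
 (1-\varepsilon)\Bigl(\frac Nk\Bigr)^k\le(1-\varepsilon)\binom Nk\le\binom{q+k-1}k^m\le\Bigl(\frac{2eq}k\Bigr)^{km}.
\]
Taking $k$-th roots completes the proof. \qed

\end{document}
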